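\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}\usepackage[T1]{fontenc}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{df}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fact}[thm]{Fact}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\intt}{\operatorname{int}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\bd}{\operatorname{bd}}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\ext}{\operatorname{ext}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Moreau Envelopes of Polynomials at a Positive Threshold of Prox-Boundedness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
As the prox-parameter descends to the threshold of prox-boundedness, the Moreau envelope stays finite on a convex set and diverges elsewhere. Hare and Planiden studied this set for piecewise linear-quadratic functions. In this paper, we determine exactly which sets, and which pointwise orders of divergence, occur for polynomials in $n\geq2$ variables with positive threshold. A set occurs if and only if it is convex and semialgebraic and the extreme points of its closure form a set of dimension at most $n-2$. Thus every convex polygon occurs in the plane and a solid cylinder occurs in $\R^3$, but a full-dimensional ball never does. The same condition characterizes the domains of Fenchel conjugates of polynomials. Piecewise polynomial functions with semialgebraic pieces produce no further sets or orders. If extra variables are allowed, every nonempty convex semialgebraic set occurs for a polynomial of degree at most four. Several explicit examples are included.
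\end{abstract}

\section{Introduction}\label{sec:intro}

The \emph{Moreau envelope} originated in convex analysis \cite{moreau} and is now a standard regularization for nonconvex functions as well \cite{rockwets}. For a proper lower-semicontinuous (lsc) function $f$ on $\R^n$ and a prox-parameter $r\geq0$, it is given by
$$e_rf(x):=\inf_y\left\{f(y)+\frac r2\|y-x\|^2\right\}.$$
The \emph{threshold of prox-boundedness} $\bar r$ is the infimum of the parameters $r$ for which $e_rf$ is finite somewhere. Above the threshold the envelope is finite everywhere \cite[Theorem 1.25]{rockwets}, and below it the envelope is identically $-\infty$. The threshold therefore limits the parameters that a proximal method can use.

The transition at $\bar r$ depends on the point $x$. Hare and Planiden \cite{hp} examined it for piecewise linear-quadratic (PLQ) functions. They computed $\bar r$, described $\dom e_{\bar r}f$ for quadratics on $\R^n$, and gave partial descriptions for polyhedral pieces. They asked whether other classes of functions can be treated, whether the pieces have to be polyhedral, and whether $\dom e_{\bar r}f=\R^n$ is possible when $\bar r>0$. Planiden \cite{planiden} later developed calculus rules for the number $\bar r$. Behind these questions lies a structural one: \emph{what can happen at the threshold?}

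We answer this question, in terms of domains and orders of divergence, for polynomials of arbitrary degree and for piecewise polynomial functions with semialgebraic pieces. For such a function with $\bar r>0$, there is an exponent $\alpha_f(x)\geq0$ such that $1+|e_rf(x)|$ has exact order $(r-\bar r)^{-\alpha_f(x)}$ as $r\downarrow\bar r$. The zero set of $\alpha_f$ is $\dom e_{\bar r}f$. For $n\geq2$, the main result (Theorem \ref{thm:main}) gives necessary and sufficient conditions for a function on $\R^n$ to be some $\alpha_f$. It yields the following description of the domains (Corollary \ref{cor:dom}).
\begin{quote}\em
Let $n\geq2$ and $\rho>0$. A set $C\subseteq\R^n$ equals $\dom e_\rho f$ for some polynomial $f$ with threshold $\rho$ if and only if $C$ is convex and semialgebraic and the extreme points of $\cl C$ form a set of dimension at most $n-2$.
\end{quote}
When $C$ has interior, the last condition says that the smooth part of its boundary has zero Gauss--Kronecker curvature. The set need not be open or closed. This curvature condition is the only restriction on domains and orders that distinguishes polynomials from general lsc semialgebraic functions.

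The quadratic theory does not carry over to this setting. A quadratic that is unbounded below on a polyhedron is unbounded below on a half-line \cite{eaves}, whereas a polynomial may be small only in narrow, curved regions. The growth of polynomials on such regions is studied in \cite{mn}. Our construction first encodes the desired behavior in a family of affine functions with at most $n-1$ parameters, and then builds a polynomial whose valleys follow that family. One step, Lemma \ref{lem:shadow}, is a global variant of the theorem of Ferrarotti, Fortuna and Wilson \cite{ffw} that closed semialgebraic germs of positive codimension can be approximated to any order by algebraic sets. It uses their idea of absorbing inequalities into an equation one at a time. We know of no earlier characterization of the domains above, or of the domains of conjugates of polynomials.

The paper proceeds as follows. Section \ref{sec:prelim} collects definitions and facts about semialgebraic sets. Section \ref{sec:semi} classifies the orders of divergence of semialgebraic functions. Section \ref{sec:poly} treats polynomials, proves the main result, and shows what is gained by adding variables. Section \ref{sec:examples} contains examples, and Section \ref{sec:conclusion} lists some open problems.

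\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
The domain of a function is the set where it is finite, and $g^*(x):=\sup_y\{\ip xy-g(y)\}$ is the Fenchel conjugate of $g$. The closed ball of center $y$ and radius $\eta$ is $\mathbb B(y,\eta)$. For a closed convex set $K$, we write $\ext K$ for its set of extreme points and $\sigma_K$ for its support function, and we put
$$F(u):=\{z\in K:\ip uz=\sigma_K(u)\}.$$
A unit vector $u$ is a \emph{normal} of $K$ at $z$ if $z\in F(u)$. The norm of an affine function $\lambda$ is the Euclidean norm of its coefficient vector, so that $|\lambda(x)|\leq\|\lambda\|(1+\|x\|)$. We use the weight $\omega(y):=2+\|y\|^2$. Every polynomial is bounded in absolute value by a power of $\omega$, and
\begin{equation}\label{eq:omega}
\omega(y)\leq2\omega(y')\leq\omega(y')^2\quad\mbox{whenever }\|y-y'\|\leq1.
\end{equation}

\subsection{Definitions}
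A set is \emph{semialgebraic} if it is a finite union of sets of the form $\{P=0,\,q_1>0,\ldots,q_m>0\}$, where $P$ and the $q_j$ are polynomials. A function is semialgebraic if its graph is.

\begin{df}
A function $f:\R^n\to\R\cup\{+\infty\}$ is \emph{piecewise polynomial} if $\dom f$ is a finite union of semialgebraic sets, on each of which $f$ agrees with a polynomial.
\end{df}

\begin{df}
Let $f$ have threshold $\bar r>0$. The \emph{order of divergence} of $f$ at $x$ is the number $\alpha_f(x)\geq0$ for which $(r-\bar r)^{\alpha_f(x)}(1+|e_rf(x)|)$ stays between two positive constants as $r\downarrow\bar r$.
\end{df}

Lemma \ref{lem:convert} shows that this number exists when $f$ is proper, lsc and semialgebraic. The next two definitions contain the conditions of the classification.

\begin{df}\label{df:adm}
For $\alpha:\R^n\to[0,\infty)$, let $K_\alpha:=\{x:\alpha(x)<1\}$. We call $\alpha$ \emph{admissible} if the following hold.
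\begin{itemize}
\item[(A1)] It takes finitely many values, all rational, and its sublevel sets are convex and semialgebraic. Either $\alpha\leq1$ everywhere or $\alpha$ is constant.
\item[(A2)] If $z$ lies in an open segment $(x,x')$ and $\alpha<\alpha(z)$ on $[x,z)$, then $\alpha(x')>\alpha(z)$.
\item[(A3)] It vanishes on $\intt K_\alpha$.
\end{itemize}
\end{df}

If $\alpha$ is admissible, then $K_\alpha$ is closed. Indeed, suppose $z\in\cl K_\alpha\setminus K_\alpha$ and take $x\in\ri K_\alpha$. Then $[x,z)\subseteq K_\alpha$, so (A2) gives a value greater than $1$. This contradicts (A1).

\begin{df}
Let $n\geq2$. A closed convex semialgebraic set $K\subseteq\R^n$ is \emph{developable} if $\dim\ext K\leq n-2$, where $\dim\emptyset=-\infty$.
\end{df}

Polyhedra are developable, and so is every $K$ with empty interior. In the plane, the developable sets are exactly the polyhedra.

\subsection{Semialgebraic sets}

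\begin{fact}[{\cite[Chapter 2]{bcr}, \cite[Chapters 4 and 6]{vdd}}]\label{fact:basic}
The following hold for semialgebraic sets and maps.
\begin{itemize}
\item[a)] First-order formulas in semialgebraic data define semialgebraic sets. A semialgebraic family of nonempty sets has a semialgebraic selection.
\item[b)] Maps do not increase dimension. If all fibers of a surjection $S\to T$ have dimension $k$, then $\dim S=\dim T+k$. If $S\neq\emptyset$, then $\dim(\cl S\setminus S)<\dim S$. A set $S\subseteq\R^n$ has dimension less than $n$ if and only if it has empty interior, and if and only if some nonzero polynomial vanishes on it.
\item[c)] An open set is a finite union of sets $\{q_1>0,\ldots,q_m>0\}$ with $q_j$ polynomials.
\item[d)] A continuous function on a closed set is bounded in absolute value by a power of $\omega$.
\end{itemize}
\end{fact}

\begin{fact}[Uniform asymptotics {\cite[Section 4]{vddm}}]\label{fact:asymp}
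Let $h:\Theta\times[1,\infty)\to(0,\infty)$ be semialgebraic. There is a finite set $E\subseteq\mathbb Q$ such that for each $\theta\in\Theta$, the ratio $h(\theta,s)/s^e$ has a finite positive limit as $s\to\infty$ for some $e\in E$.
\end{fact}

Every semialgebraic set $A$ has an \emph{exhaustion}, meaning an increasing semialgebraic family $(A_s)_{s\geq1}$ of compact sets with union $A$. To obtain one, replace each inequality $q_j>0$ in a description of $A$ by $q_j\geq1/s$, and intersect with $\mathbb B(0,s)$.

\section{Semialgebraic Functions}\label{sec:semi}

\subsection{Growth exponents}
We first replace the envelope by a quantity that is easier to prescribe.

\begin{df}
A semialgebraic set $W\subseteq\R^n\times\R$ is \emph{tempered} if $c/\omega(y)$ is bounded below for $(y,c)\in W$. For such a set and $R\geq1$, let
$$M(x,R):=\sup\big(\{1\}\cup\{\ip xy-c:(y,c)\in W,\ \|y\|\leq R\}\big).$$
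The \emph{growth exponent} $\gamma_W(x)$ is the number $\gamma\geq0$ for which $M(x,R)/R^\gamma$ has a finite positive limit as $R\to\infty$. If $W$ is the graph of $g$, we write $\gamma_g$.
\end{df}

The exponent exists by Fact \ref{fact:asymp}. It is the least $\gamma\geq0$ such that $\ip xy-c$ is bounded above on $W$ by a multiple of $(1+\|y\|)^\gamma$. Hence $\gamma_{W\cup W'}=\max\{\gamma_W,\gamma_{W'}\}$ and $\{\gamma_g=0\}=\dom g^*$. The exponent does not change if we pass to $\cl W$ or delete points with $c\geq\omega(y)$.

\begin{lem}\label{lem:convert}
Let $f$ be proper, lsc and semialgebraic, let $\rho>0$, and put $g:=\frac1\rho f+\frac12\|\cdot\|^2$. Then $f$ has threshold $\rho$ if and only if
\begin{equation}\label{eq:liminf}
\liminf_{\|y\|\to\infty}\frac{g(y)}{\|y\|^2}=0.
\end{equation}
In that case the graph of $g$ is tempered, $\gamma_g<2$, and
$$\alpha_f=\frac{\gamma_g}{2-\gamma_g},\qquad\dom e_\rho f=\dom g^*=\{\alpha_f=0\}.$$
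\end{lem}
\textbf{Proof:} For $r=\rho(1+\varepsilon)$, expanding the square gives
\begin{equation}\label{eq:phi}
e_rf(x)=\frac\rho2\|x\|^2-\rho\,\varphi_\varepsilon(x),\qquad
\varphi_\varepsilon(x):=\sup_y\left\{\ip xy-g(y)-\frac\varepsilon2\|y-x\|^2\right\}.
\end{equation}
Let $L$ be the lower limit in \eqref{eq:liminf}. Since $g$ is bounded below on bounded sets, $\varphi_\varepsilon$ is finite if $L+\varepsilon/2>0$. It is identically $+\infty$ if $L+\varepsilon/2<0$. This proves the first claim.

Suppose $L=0$. Then the graph is tempered and $M(x,R)=o(R^2)$, so $\gamma:=\gamma_g(x)<2$. Also $\varphi_0=g^*$. If $\gamma=0$, then $\varphi_1(x)\leq\varphi_\varepsilon(x)\leq\varphi_0(x)<\infty$ for $0\leq\varepsilon\leq1$, so $\alpha_f(x)=0$. If $\gamma>0$, there are $\kappa,\kappa'>0$ such that for all $\varepsilon>0$ and all large $R$,
$$\kappa R^\gamma-\varepsilon R^2\leq\varphi_\varepsilon(x)\leq\sup_{t\geq0}\left\{\kappa'(1+t)^\gamma-\frac\varepsilon2t^2\right\}.$$
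Take $R$ to be a small fixed multiple of $\varepsilon^{-1/(2-\gamma)}$. Both bounds then have order $\varepsilon^{-\gamma/(2-\gamma)}$ as $\varepsilon\downarrow0$.\qed

\medskip
The map $\gamma\mapsto\gamma/(2-\gamma)$ is an increasing bijection from $[0,2)$ to $[0,\infty)$. It fixes $0$ and $1$, and it and its inverse preserve rationality. So $\alpha_f$ is admissible exactly when $\gamma_g$ is, and $K_{\alpha_f}=K_{\gamma_g}$. Note also that \eqref{eq:liminf} holds whenever $\emptyset\neq\dom g^*\neq\R^n$.

\begin{lem}\label{lem:nec}
If $W$ is tempered, then $\gamma_W$ is admissible.
\end{lem}
\textbf{Proof:} Write $\gamma=\gamma_W$.
\begin{itemize}
\item[(A1)] Fact \ref{fact:asymp} gives finitely many rational values. For rational $a\geq0$, the set $\{\gamma\leq a\}$ consists of the points where $M(x,R)/R^a$ is bounded. It is semialgebraic by Fact \ref{fact:basic} a), and convex because $M(\cdot,R)$ is convex. Since $|M(x,R)-M(x',R)|\leq R\|x-x'\|$, a value greater than $1$ is taken everywhere or nowhere.
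\item[(A2)] Let $x,z,x'$ be as in (A2), put $a=\gamma(z)$, and suppose $\gamma(x')\leq a$. Then $w\mapsto\lim_{R\to\infty}M(w,R)/R^a$ is a finite convex function on $[x,x']$, so it is continuous at $z$. But it vanishes on $[x,z)$ and is positive at $z$, a contradiction.
\item[(A3)] Let $x\in\intt K_\gamma$, and choose $\delta>0$ with $x\pm\delta e_i\in K_\gamma$ for all coordinate vectors $e_i$. For some $a<1$ and $\kappa>0$, we then have
$$\ip xy-c+\delta\|y\|_\infty\leq\kappa(1+\|y\|)^a\quad\mbox{on }W.$$
Hence $\ip xy-c$ is bounded above on $W$, and $\gamma(x)=0$.\qed
\end{itemize}

\subsection{Developable sets}
Let $K\subseteq\R^n$ be nonempty, closed, convex and semialgebraic. Consider the pairs $(z,u)$ in which $u$ is a normal at $z$. The map $(z,u)\mapsto z+u$ is injective on these pairs, because $z$ is the projection of $z+u$ onto $K$. Its image is the set of points at distance $1$ from $K$, which has empty interior. So the pairs form a set of dimension at most $n-1$, and
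\begin{equation}\label{eq:dim}
\dim N_k\leq n-1-k,\qquad\mbox{where }N_k:=\{u:\|u\|=1,\ \dim F(u)=k\}.
\end{equation}
If $z\in\bd K$ is not extreme, then every normal at $z$ lies in some $N_k$ with $k\geq1$.

\begin{lem}\label{lem:dev}
For $n\geq2$ and $K$ as above, statements a) and b) below are equivalent. If $\intt K\neq\emptyset$, they are also equivalent to c).
\begin{itemize}
\item[a)] $K$ is developable.
\item[b)] There is a nonzero homogeneous polynomial $Q$ such that every point of $\bd K$ has a normal $u$ with $Q(u)=0$.
\item[c)] The Gauss--Kronecker curvature vanishes wherever $\bd K$ is a $C^2$ hypersurface.
\end{itemize}
\end{lem}
\textbf{Proof:} Assume a), and select semialgebraically one normal at each extreme point. By \eqref{eq:dim}, these normals together with $\bigcup_{k\geq1}N_k$ form a set of dimension at most $n-2$. This set contains a normal at every boundary point. Some nonzero polynomial vanishes on the cone over it, and we take its leading form as $Q$.

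Assume b). Each extreme point $z$ lies in some $F(u)$ with $Q(u)=0$. The unit zeros of $Q$ have dimension at most $n-2$, and hence so do the points $z$ with $F(u)=\{z\}$. If $u\in N_k$ with $k\geq1$, then $z$ lies in the relative boundary of $F(u)$. By \eqref{eq:dim}, such points have dimension at most $(n-1-k)+(k-1)=n-2$. This gives a).

Finally, let $\intt K\neq\emptyset$. The $C^2$ part of $\bd K$ is semialgebraic and dense in $\bd K$, and the curvature is the Jacobian of the Gauss map. If the curvature is nonzero somewhere, the Gauss image has interior in the sphere, so b) fails. If it vanishes identically, the Gauss image has dimension at most $n-2$ by Sard's theorem. The closure of this image contains a normal at every boundary point, and we obtain $Q$ as before.\qed

\subsection{Prescribing the growth exponent}
We construct $W$ one level of $\gamma$ at a time. The next lemma separates a level from the levels below it. The bound in part c) is what will allow us to pass to a polynomial.

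\begin{lem}\label{lem:sep}
Let $n\geq2$, let $\gamma$ be admissible, and let $a\in(0,1)$ be a value of $\gamma$. Put $K=K_\gamma$, $A=\{\gamma<a\}$ and $B=\{\gamma\leq a\}$, and fix exhaustions $(A_s)$ and $(B_s)$. There are a semialgebraic set $\Theta$, normals $u_\theta$ of $K$, and affine functions $\lambda_{\theta,s}$, depending semialgebraically on $\theta\in\Theta$ and $s\geq1$, with the following properties.
\begin{itemize}
\item[a)] $\lambda_{\theta,s}\leq0$ on $A_s$, and $\lambda_{\theta,s}\leq1+\|\cdot\|$ on $B_s$.
\item[b)] For every $z\in B\setminus A$, there is $\theta$ with $z\in F(u_\theta)$ and $\liminf_{s\to\infty}\lambda_{\theta,s}(z)>0$.
\item[c)] If $K$ is developable, then $\dim\Theta\leq n-2$.
\end{itemize}
\end{lem}
\textbf{Proof:} By (A3), $B\setminus A\subseteq\bd K$. We take $\Theta$ to be the disjoint union of two sets. The first treats exceptional points individually, and the second treats the remaining points face by face.

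\emph{Exceptional points.} Let
$$\Theta_1:=(B\setminus A)\cap\big(\ext K\cup\cl(A\cap\bd K)\big).$$
The set $\cl(A\cap\bd K)\setminus A$ has dimension at most $n-2$ by Fact \ref{fact:basic} b). So $\dim\Theta_1\leq n-2$ if $K$ is developable. For $z\in\Theta_1$, select a normal $u_z$ at $z$. Let $\kappa(z)$ be the infimum of the numbers $t$ such that
$$(z,t)\in\conv\Big((A\times\{0\})\cup\{(x,t'):x\in B,\ t'\geq1+\|x\|\}\Big).$$
Clearly $0\leq\kappa(z)\leq1+\|z\|$. We claim that $\kappa(z)>0$.

Suppose not. Both sets in the union are convex, so we can write $z=(1-\tau_j)p_j+\tau_jx_j$ with $p_j\in A$, $x_j\in B$ and $\tau_j(1+\|x_j\|)\to0$. Then $p_j\to z$, and $0<\tau_j<1$ for large $j$ because $z\notin A$. Let $H$ be the face of the convex set $B$ that has $z$ in its relative interior \cite[Theorem 18.2]{rock}. Then $p_j\in H$, so $z\in\cl(A\cap H)$. For $x\in\ri(A\cap H)$ we get $[x,z)\subseteq A$. Since $z\in\ri H$, this segment extends beyond $z$ to a point $x'\in B$. Thus $\gamma(x')\leq a=\gamma(z)$, contrary to (A2). The claim follows.

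For fixed $s$, consider the compact set
$$\conv\big((A_s\times\{0\})\cup\{(x,1+\|x\|):x\in B_s\}\big).$$
Adding the ray $\{0\}\times[0,\infty)$ gives the epigraph of an lsc convex function that is nonnegative and has value at least $\kappa(z)$ at $z$. This function is the supremum of its affine minorants. We can therefore select $\lambda_{z,s}$ satisfying a), with $\lambda_{z,s}(z)\geq\kappa(z)/2$. This gives b) for $z\in\Theta_1$.

\emph{Remaining points.} Let $\Theta_2$ consist of the pairs $(u,\mu)$ in which $u\in N_k$ for some $k\geq1$ and $\mu$ is an affine function of the following form. If $A\cap F(u)=\emptyset$, then $\mu\equiv1$. Otherwise,
$$\mu(x)=\frac{\ip wx-\beta}{1+|\beta|},\qquad\beta=\sup_{A\cap F(u)}\ip w\cdot<\infty,$$
where $w$ is a unit vector parallel to the affine hull of $F(u)$. For $u\in N_k$, these functions form a set of dimension at most $k-1$. So $\dim\Theta_2\leq n-2$ by \eqref{eq:dim}. In both cases, $\mu\leq0$ on $A\cap F(u)$ and $\mu\leq1+\|\cdot\|$ everywhere.

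For $\theta=(u,\mu)$, put $u_\theta=u$ and
$$\lambda_{\theta,s}(x):=\mu(x)-\frac1s+L\big(\ip ux-\sigma_K(u)\big).$$
The last bracket is nonpositive on $K$, and it is negative on the compact set $A_s\cap\{\mu\geq1/s\}$. Hence we can select $L=L(\theta,s)\geq0$ so that a) holds.

Now let $z\in(B\setminus A)\setminus\Theta_1$, and let $u$ be a normal at $z$. Then $\dim F(u)\geq1$, and $z\notin\cl(A\cap F(u))$ because $F(u)\subseteq\bd K$. Separation within the affine hull of $F(u)$ gives $\theta=(u,\mu)\in\Theta_2$ with $\mu(z)>0$. Since $\lambda_{\theta,s}(z)=\mu(z)-1/s$, part b) follows.\qed

\begin{lem}\label{lem:W}
Let $n\geq2$, and let $\gamma:\R^n\to[0,2)$ be admissible. There is a tempered set $W$ with $\gamma_W=\gamma$ that contains the curve
$$W_0:=\{(te_1,t^{3/2}):t\geq0\}.$$
If $K_\gamma$ is developable, then $W$ can be chosen with $\dim W\leq n-1$.
\end{lem}
\textbf{Proof:} Put $K=K_\gamma$, and note that $\gamma_{W_0}\equiv0$. If $K=\emptyset$, then $\gamma$ is a constant in $[1,2)$, and we take $W=W_0\cup\{(\pm te_1,-t^\gamma):t\geq0\}$.

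Suppose $K\neq\emptyset$, so that $\gamma\leq1$. For each positive value $a$ of $\gamma$, we construct a tempered set $W_a$ with
\begin{equation}\label{eq:layer}
\gamma_{W_a}\leq\gamma\mbox{ on }\R^n,\qquad\gamma_{W_a}=a\mbox{ on }\{\gamma=a\},
\end{equation}
and with $\dim W_a\leq n-1$ if $K$ is developable. The union of these sets and $W_0$ is then the required $W$.

\emph{Case $a=1$.} Choose a semialgebraic cone $D$, not necessarily convex, such that every $x\notin K$ satisfies $\ip xd>\sigma_K(d)$ for some $d\in D$. In general we may take $D=\R^n$. For developable $K$, we can arrange $\dim D\leq n-1$ as follows.
\begin{itemize}
\item If $K$ lies in a hyperplane with normal $\nu$, take $D=\R\nu\cup\nu^\perp$.
\item If $\intt K\neq\emptyset$, take $D=\{Q=0\}$, with $Q$ from Lemma \ref{lem:dev}. The segment from an interior point to $x$ crosses $\bd K$, and every normal at the crossing point separates $x$ strictly from $K$.
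\end{itemize}
Let $W_1:=\{(d,\sigma_K(d)):d\in D\cap\dom\sigma_K\}$. The choice of $D$ and the inequality $\ip xd-\sigma_K(d)\leq\operatorname{dist}(x,K)\|d\|$ give \eqref{eq:layer}.

\emph{Case $0<a<1$.} By (A3), $K\neq\R^n$, so $\gamma$ has a next larger value $b\leq1$. Apply Lemma \ref{lem:sep}. By Fact \ref{fact:asymp}, there is a single $N$ such that $1+\|\lambda_{\theta,s}\|=O(s^N)$ for each $\theta$. Fix a rational $\delta>0$ with $N\delta<b-a$. Let $W_a$ consist of the pairs $(y,c)$ defined by the identity
\begin{equation}\label{eq:witness}
\ip xy-c=t\big(\ip{u_\theta}x-\sigma_K(u_\theta)\big)+t^a\lambda_{\theta,t^\delta}(x)\qquad(x\in\R^n),
\end{equation}
where $\theta\in\Theta$ and $t\geq1$ satisfy $\|\lambda_{\theta,t^\delta}\|\leq\frac12t^{b-a}$. For each $\theta$, this restriction holds for all large $t$. We have $\dim W_a\leq\dim\Theta+1$ and $t/2\leq\|y\|\leq3t/2$.

For fixed $x$, the value in \eqref{eq:witness} has the following upper bounds, uniformly in $\theta$:
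$$\begin{array}{ll}
t\,(\operatorname{dist}(x,K)+1+\|x\|)&\mbox{for every }x,\\
t^b(1+\|x\|)&\mbox{if }x\in K,\\
t^a(1+\|x\|)&\mbox{if }x\in B_{t^\delta},\\
0&\mbox{if }x\in A_{t^\delta}.
\end{array}$$
A point of $B$ or $A$ lies in the corresponding exhausting set for all large $t$, and the first bound covers the remaining values of $t$. Since $\gamma=1$ off $K$ and $\gamma\geq b$ on $K\setminus B$, we conclude that $W_a$ is tempered and $\gamma_{W_a}\leq\gamma$.

If $\gamma(z)=a$, choose $\theta$ as in Lemma \ref{lem:sep} b). At $x=z$, the first term on the right of \eqref{eq:witness} vanishes, and the second is eventually at least a positive multiple of $t^a$. This proves \eqref{eq:layer}.\qed

\begin{thm}\label{thm:semi}
Let $n\geq2$ and $\rho>0$. A function $\alpha:\R^n\to[0,\infty)$ equals $\alpha_f$ for some proper lsc semialgebraic $f$ with threshold $\rho$ if and only if it is admissible.
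\end{thm}
\textbf{Proof:} Necessity follows from Lemmas \ref{lem:convert} and \ref{lem:nec}. For sufficiency, apply Lemma \ref{lem:W} to $\gamma=2\alpha/(1+\alpha)$, and let $g(y):=\inf\{c:(y,c)\in\cl W\}$. Since $W$ is nonempty and tempered, $g$ is proper, lsc and semialgebraic, and $\gamma_g=\gamma$. The lower limit in \eqref{eq:liminf} is nonnegative because $\gamma(0)<2$, and nonpositive because $W_0\subseteq W$. Lemma \ref{lem:convert} now applies to $f=\rho(g-\frac12\|\cdot\|^2)$.\qed

\section{Polynomial Functions}\label{sec:poly}

\subsection{The curvature obstruction}
A polynomial of degree at least two can grow linearly only in directions where its leading form vanishes. This restricts the normals of $K_{\gamma_g}$.

\begin{lem}\label{lem:obstruct}
Let $n\geq2$, and let $g$ be piecewise polynomial with tempered graph. Then $K:=K_{\gamma_g}$ is developable.
\end{lem}
\textbf{Proof:} By Lemma \ref{lem:nec}, $K$ is closed, convex and semialgebraic, and we may assume that it is nonempty. Let $g_1,\ldots,g_m$ be the polynomials that give $g$ on its pieces. Let $Q$ be the product of the leading forms of the nonzero $g_i$ and of the nonzero polynomials that describe the pieces.

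Fix $x\in\bd K$, and take $x_j\to x$ with $x_j\notin K$. Since $g^*(x_j)=\infty$ and $g$ is bounded below on bounded sets, there are points $y_j$ with $\|y_j\|\geq j$ and $g(y_j)\leq\ip{x_j}{y_j}$. Passing to a subsequence, we have $y_j/\|y_j\|\to u$. For every $z\in K$,
$$\ip z{y_j}-o(\|y_j\|)\leq g(y_j)\leq\ip{x_j}{y_j}.$$
Hence $u$ is a normal at $x$. Taking $z=x$ also gives $g(y_j)/\|y_j\|\to\ip xu$.

Suppose $Q(u)\neq0$. Then the polynomials describing the pieces have constant signs on the set of $y$ with $\|y\|$ large and $y/\|y\|$ near $u$. This set contains $y_j$ for large $j$, so $g$ agrees on it with a single $g_i$. If $\deg g_i\geq2$, then $|g_i(y_j)|/\|y_j\|\to\infty$, which is false. So $g_i$ is affine, with gradient $b_i$ say, and $\ip{x-b_i}u=0$. Since $x\in K$, we also have $\ip{x-b_i}{u'}\leq0$ for all $u'$ near $u$. Therefore $x=b_i$.

Thus all but finitely many boundary points have a normal in $\{Q=0\}$. For each exception, multiply $Q$ by a nonzero linear form that vanishes at one of its normals. Lemma \ref{lem:dev} completes the proof.\qed

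\subsection{Polynomials with prescribed valleys}
We next show that a tempered set of dimension at most $n-1$ can be imitated by the graph of a polynomial.

\begin{lem}\label{lem:large}
Let $P$ be a nonzero polynomial and $k\in\mathbb N$. There is $N\in\mathbb N$ such that every ball $\mathbb B(y,\omega(y)^{-k})$ contains a point $y'$ with $\omega(y')^NP(y')^2\geq2$.
\end{lem}
\textbf{Proof:} We may assume $d:=\deg P\geq1$. Let $e$ be a unit vector at which the leading form of $P$ is nonzero. The $d$th finite difference of $t\mapsto P(y+te)$ with step $\eta/d$ is a fixed nonzero multiple of $\eta^d$. So $|P(y')|\geq\kappa\eta^d$ for some $y'\in\mathbb B(y,\eta)$, where $\kappa>0$ depends only on $P$. Take $\eta=\omega(y)^{-k}$ and use \eqref{eq:omega}.\qed

\begin{lem}\label{lem:shadow}
Let $S\subseteq U\subseteq\R^n$ be nonempty semialgebraic sets, with $S$ closed, $U$ open and $\dim S<n$. For every $k\in\mathbb N$, there is a polynomial $P$ such that $\{|P|\leq1\}\subseteq U$ and $P$ has a zero in $\mathbb B(y,\omega(y)^{-k})$ for each $y\in S$.
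\end{lem}
\textbf{Proof:} Write $U=\bigcup_i\{q_{i1}>0,\ldots,q_{im}>0\}$. The continuous function $\max_i\min_jq_{ij}$ is positive on $S$. Apply Fact \ref{fact:basic} d) to its reciprocal, and multiply all the $q_{ij}$ by a power of $\omega$. We may then assume that $S$ is covered by the sets
$$S_i:=S\cap\{q_{i1}\geq3,\ldots,q_{im}\geq3\}.$$
Increase $k$ so that $|q_{ij}(y')-q_{ij}(y)|<1$ whenever $\|y'-y\|\leq\omega(y)^{-k}$.

Fix $i$, and write $q_j=q_{ij}$. Start with a nonzero polynomial $P_0$ that vanishes on $S$, and define
$$P_j:=\omega^{n_j}P_{j-1}^2-q_j+2\qquad(j=1,\ldots,m).$$
Using Lemma \ref{lem:large}, choose $n_j$ so large that $\omega^{n_j}\geq q_j$ everywhere and $P_j$ is positive somewhere in every ball $\mathbb B(v,\omega(v)^{-2k-m})$. In particular, $P_j$ is nonzero.

At a point where $|P_j|\leq1$, we have $0\leq\omega^{n_j}P_{j-1}^2\leq q_j-1$. So $q_j\geq1$ and $|P_{j-1}|\leq1$ there. By downward induction, $\{|P_m|\leq1\}\subseteq U$.

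Now let $y\in S_i$ and $\eta=\omega(y)^{-k}/m$. We claim that each $P_j$ has a zero $y_j\in\mathbb B(y,j\eta)$. Take $y_0=y$. Given $y_{j-1}$, we have $P_j(y_{j-1})=2-q_j(y_{j-1})<0$. By \eqref{eq:omega}, $\omega(y_{j-1})^{-2k-m}\leq\eta$, so $P_j$ is positive somewhere in $\mathbb B(y_{j-1},\eta)$. It therefore has a zero $y_j$ in that ball, which proves the claim.

Let $P$ be the product over $i$ of the polynomials $P_m$. It has the required zeros. Wherever $|P|\leq1$, at least one factor has absolute value at most $1$, so the point lies in $U$.\qed

\begin{thm}\label{thm:valley}
Let $W\subseteq\R^n\times\R$ be nonempty and tempered, with $\dim W\leq n-1$ and $c\leq\omega(y)$ for all $(y,c)\in W$. There is a polynomial $p$ on $\R^n$ with the following properties.
\begin{itemize}
\item[a)] For each $(y,c)\in W$, there is $y'$ with $\|y'-y\|\leq3/\omega(y)$ and $|p(y')-c|\leq1$.
\item[b)] For each $y'\in\R^n$, either $p(y')\geq\omega(y')$, or there is $(y,c)\in W$ with $\|y'-y\|\leq3/\omega(y)$ and $p(y')\geq c-1$.
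\end{itemize}
In particular, the graph of $p$ is tempered and $\gamma_p=\gamma_W$.
\end{thm}
\textbf{Proof:} We first find a polynomial $G$ that takes all the required values near the required points. The projection of $W$ to $\R^n$ has dimension less than $n$, so some nonzero polynomial $T$ vanishes on it. By Lemma \ref{lem:large}, after multiplying $T$ by a power of $\omega$ we have $T^2\geq2$ somewhere in every ball $\mathbb B(y,1/\omega(y))$. Choose $\ell$ so that $\omega(y')^\ell\geq|c|$ whenever $(y,c)\in W$ and $\|y'-y\|\leq1$, and put
$$G:=\omega^\ell(T^2-1).$$
For $(y,c)\in W$, we have $G(y)\leq c$, and $G\geq c$ somewhere in $\mathbb B(y,1/\omega(y))$. So we can select semialgebraically a point $\xi(y,c)$ of this ball with $G(\xi(y,c))=c$.

We now penalize the unwanted part of the graph of $G$. Let $S:=\cl\xi(W)$, which has dimension less than $n$, and let
$$U:=\{y':\|y'-y\|<3/\omega(y)\mbox{ and }|G(y')-c|<1\mbox{ for some }(y,c)\in W\}.$$
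The set $U$ is open and semialgebraic. It contains $S$: if $\xi(y_j,c_j)\to y'$, then $(y_j)$ is bounded and $c_j\to G(y')$, so $(y_j,c_j)$ shows that $y'\in U$ when $j$ is large.

Choose $k\geq1$ so that $|G(v')-G(v)|\leq1$ whenever $\|v'-v\|\leq\omega(v)^{-k}$, and take $P$ from Lemma \ref{lem:shadow}. Choose $N$ with $G+\omega^N\geq\omega$, and define
$$p:=G+\omega^NP^2.$$
\begin{itemize}
\item[a)] Let $(y,c)\in W$ and $v=\xi(y,c)$. There is a zero $y'$ of $P$ with $\|y'-v\|\leq\omega(v)^{-k}\leq2/\omega(y)$. Then $\|y'-y\|\leq3/\omega(y)$ and $|p(y')-c|=|G(y')-G(v)|\leq1$.
\item[b)] If $|P(y')|>1$, then $p(y')\geq\omega(y')$. Otherwise $y'\in U$, and the claim follows from $p\geq G$.
\end{itemize}
Bounded changes in $y$ and $c$ do not affect growth exponents, and neither do points with $c\geq\omega(y)$. So b) shows that the graph of $p$ is tempered and $\gamma_p\leq\gamma_W$, while a) gives $\gamma_W\leq\gamma_p$.\qed

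\subsection{The classification}

\begin{thm}\label{thm:main}
Let $n\geq2$, $\rho>0$ and $\alpha:\R^n\to[0,\infty)$. The following are equivalent.
\begin{itemize}
\item[a)] $\alpha=\alpha_f$ for some polynomial $f$ on $\R^n$ with threshold $\rho$.
\item[b)] $\alpha=\alpha_f$ for some proper lsc piecewise polynomial $f$ on $\R^n$ with threshold $\rho$.
\item[c)] $\alpha$ is admissible and $K_\alpha$ is developable.
\end{itemize}
\end{thm}
\textbf{Proof:} Clearly a) implies b). Lemmas \ref{lem:convert}, \ref{lem:nec} and \ref{lem:obstruct} show that b) implies c).

Assume c), and put $\gamma=2\alpha/(1+\alpha)$. Lemma \ref{lem:W} gives a tempered set $W\supseteq W_0$ with $\gamma_W=\gamma$ and $\dim W\leq n-1$. Delete the points with $c>\omega(y)$. This leaves $\gamma_W$ unchanged and removes no point of $W_0$. Theorem \ref{thm:valley} then gives a polynomial $p$ with $\gamma_p=\gamma$.

The lower limit of $p(y)/\|y\|^2$ at infinity is nonnegative because $\gamma(0)<2$. It is nonpositive by Theorem \ref{thm:valley} a), applied to $W_0$. By Lemma \ref{lem:convert}, the polynomial $f=\rho(p-\frac12\|\cdot\|^2)$ has threshold $\rho$ and $\alpha_f=\alpha$.\qed

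\begin{cor}\label{cor:dom}
Let $n\geq2$, $\rho>0$ and $C\subseteq\R^n$. The following are equivalent.
\begin{itemize}
\item[a)] $C=\dom e_\rho f$ for some polynomial $f$ with threshold $\rho$.
\item[b)] $C=\dom e_\rho f$ for some proper lsc piecewise polynomial $f$ with threshold $\rho$.
\item[c)] $C=\dom p^*$ for some polynomial $p$.
\item[d)] $C$ is convex and semialgebraic, and $\cl C$ is developable.
\end{itemize}
\end{cor}
\textbf{Proof:} Statement a) implies b), and it implies c) by Lemma \ref{lem:convert}. The empty set satisfies d), and it satisfies a) by Theorem \ref{thm:main} with $\alpha\equiv1$. So assume $C\neq\emptyset$.

Suppose that $C$ is the zero set of an admissible function $\gamma$. Then $\intt K_\gamma\subseteq C\subseteq K_\gamma$, so either $\cl C=K_\gamma$ or both sets have empty interior. In either case,
\begin{equation}\label{eq:same}
\cl C\mbox{ is developable}\iff K_\gamma\mbox{ is developable}.
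\end{equation}

Under b) or c), we have $C=\dom g^*$ for a piecewise polynomial $g$. The graph of $g$ is tempered, since $g$ has an affine minorant. Lemmas \ref{lem:nec} and \ref{lem:obstruct}, together with \eqref{eq:same}, give d).

Assume d). By \eqref{eq:same} and Theorem \ref{thm:main}, it suffices to find an admissible function with zero set $C$. Take an exhaustion $(C_s)$, and add a fixed point $x_0\in C$ to each $C_s$. For $z\notin C$, the distance from $z$ to the compact set $\conv C_s\subseteq C$ is positive. By Fact \ref{fact:asymp}, it is at least $s^{-N}$ for large $s$, where the integer $N\geq1$ does not depend on $z$. Define
$$g(y):=\max\{\ip xy:x\in C_{s(y)}\},\qquad s(y):=(1+\|y\|)^{1/(2N)}.$$
This function is semialgebraic, and its graph is tempered because $g\geq\ip{x_0}\cdot$. If $x\in C$, then $\ip xy\leq g(y)$ for large $\|y\|$, so $x\in\dom g^*$. If $z\notin C$, then for each large $t$, separation gives a vector $y$ of norm $t$ with $\ip zy-g(y)\geq t(1+t)^{-1/2}$. So $z\notin\dom g^*$. Hence $\gamma_g$ has zero set $C$, and it is admissible by Lemma \ref{lem:nec}.\qed

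\begin{rem}
The excluded cases are elementary. If $\bar r=0$, then $e_0f\equiv\inf f$, whose domain is $\emptyset$ or $\R^n$. A polynomial in one variable with positive threshold is a strictly concave quadratic, and the domain is then a single point \cite{hp}.
\end{rem}

\subsection{Additional variables}
With one more variable, a polynomial can reproduce the entire divergent part of the envelope of a semialgebraic function, including its coefficients.

\begin{thm}\label{thm:transfer}
Let $f$ be a proper lsc semialgebraic function on $\R^n$ with threshold $\rho>0$. There is a polynomial $\tilde f$ on $\R^{n+1}$ with threshold $\rho$ such that, for each $x\in\R^n$, the difference $e_r\tilde f(x,0)-e_rf(x)$ stays bounded as $r\downarrow\rho$.
\end{thm}
\textbf{Proof:} Let $g$ be as in Lemma \ref{lem:convert}, and let $W:=\{((y,0),g(y)):g(y)\leq\omega(y)\}$. This set has dimension at most $n$, and it is nonempty and tempered by \eqref{eq:liminf}. Apply Theorem \ref{thm:valley} in $\R^{n+1}$. Parts a) and b) carry \eqref{eq:liminf} over to $p$, so $\tilde f=\rho(p-\frac12\|\cdot\|^2)$ has threshold $\rho$.

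Fix $x$, and compare the suprema in \eqref{eq:phi} for $g$ at $x$ and for $p$ at $(x,0)$, with $0<\varepsilon\leq1$. Each is at least its value at $\varepsilon=1$. Points where the function is at least $\omega$ contribute at most $\|x\|^2/4$. Theorem \ref{thm:valley} matches every other point in either supremum with a point in the other, increasing the function value by at most $1$. The displacement is at most $3/\omega(y)$, which changes $\ip xy-\frac\varepsilon2\|y-x\|^2$ by at most a constant depending only on $x$. So the two suprema differ by a bounded amount.\qed

\medskip
More variables also allow a lower degree. Reducing the degree through auxiliary quadratic equations is a standard device. Here the equations must be chosen so that a fixed quadratic penalty enforces them, and so that the new variables contribute nothing to the domain.

\begin{thm}\label{thm:quartic}
Let $C\subseteq\R^n$ be nonempty, convex and semialgebraic, and let $\rho>0$. For some $k\geq1$, there is a polynomial $f$ on $\R^{n+k}$ of degree at most four, with threshold $\rho$, such that $\dom e_\rho f=C\times\{0\}$.
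\end{thm}
\textbf{Proof:} By Corollary \ref{cor:dom}, there is a polynomial $p$ on $\R^{n+1}$ with $\dom p^*=C\times\{0\}$. Introduce scalars $a,b$, and write
$$X=(y,a,b),\qquad P(X):=ab-p(y)=\sum_{|\beta|\leq d}P_\beta X^\beta,\qquad N:=d+1,$$
where $d=\deg P$. Introduce further variables $u_j,v_j$ for $1\leq j\leq N$, $w_j$ for $2\leq j\leq N$, and $z_\beta$ for $0<|\beta|\leq d$. Put $w_1:=u_1$ and $z_0:=w_N$. Let $\eta$ be the Euclidean norm of the vector whose entries are
\begin{align*}
&u_j^2-v_j^2-1-\|X\|^2\quad(1\leq j\leq N),&&w_j-w_{j-1}u_j\quad(2\leq j\leq N),\\
&z_{\beta+e_i}-X_iz_\beta\quad(|\beta|<d,\mbox{ all }i),&&\textstyle\sum_\beta P_\beta z_\beta.
\end{align*}
Then $G:=ab+\eta^2$ is a quartic polynomial. On the set $V:=\{\eta=0\}$, we have $w_N=u_1\cdots u_N\neq0$ and $z_\beta=w_NX^\beta$. Hence $P(X)=0$ and $G=p(y)$ on $V$.

\emph{Step 1: if $x\in\dom p^*$, then $G-\ip xy$ is bounded below.} This is clear where $X$ is bounded. So consider points with $\|X\|$ large and $G\leq\ip xy$. At such points $\eta=O(\|X\|)$. The first group of entries gives $|u_j|\geq\|X\|/2$, and the second then gives $|w_N|\geq(\|X\|/4)^N$. The third gives $z_\beta=w_NX^\beta+O(\|X\|^{|\beta|})$, so the last gives $w_NP(X)=O(\|X\|^d)$. Since $N>d$, we obtain $|P(X)|\leq1$. Therefore
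$$G-\ip xy\geq p(y)-1-\ip xy\geq-p^*(x)-1.$$

\emph{Step 2: if $L$ is a linear function of the variables other than $y$, and $G-\ip xy-L$ is bounded below on $V$, then $L=0$ on $V$ and $x\in\dom p^*$.} Fix $X$ with $P(X)=0$. On the part of $V$ over $X$, the function $L$ is bounded above and has the form
$$s_1a+s_2b+\sum_{j=1}^N(c_ju_j+c_j'v_j)+\sum_{j=2}^Nc_j''\,u_1\cdots u_j,$$
where only the coefficient $c''_N$ depends on $X$. We may take $v_j=\pm\tau$ and $u_j=\pm(\tau^2+1+\|X\|^2)^{1/2}$, with any $\tau>0$ and independent signs. The two sums have mean zero over the signs. Their total is bounded above, so it is bounded. Distinct products of signs are orthogonal, so each term is bounded as $\tau\to\infty$. Hence all $c_j$, $c_j'$ and $c_j''$ vanish.

Thus $L=s_1a+s_2b$ on $V$. For fixed $y$, this is bounded above on $\{(a,b):ab=p(y)\}$, which forces $s_1=s_2=0$. Every $y$ occurs in $V$, so $x\in\dom p^*$.

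\emph{Step 3.} Let $E$ be the linear span of the projection of $V$ onto the variables other than $y$. Let $g$ be the restriction of $G$ to $\R^{n+1}\times E$, and identify $E$ with $\R^{k-1}$. Steps 1 and 2 give $\dom g^*=\dom p^*\times\{0\}$. This set is neither empty nor the whole space, so \eqref{eq:liminf} holds. Take $f=\rho(g-\frac12\|\cdot\|^2)$.\qed

\section{Examples}\label{sec:examples}

In the first three examples we specify a polynomial $g$ and put $f=g-\frac12\|\cdot\|^2$. The first shows that a quartic can have a domain that is not closed, and a fractional order of divergence.

\begin{ex}
Let $g(y)=(y_2-y_1^2)^2$ on $\R^2$. Then $\bar r=1$, and
$$\alpha_f(x)=\begin{cases}0,&x_2<0\mbox{ or }x=0,\\ 1/3,&x_2=0\mbox{ and }x_1\neq0,\\ 1,&x_2>0.\end{cases}$$
\end{ex}
\textbf{Details:} Maximizing $\ip xy-g(y)$ over $y_2$ gives $x_1y_1+x_2y_1^2+x_2^2/4$. This identifies $\dom g^*$, and hence $\bar r=1$. Since $g\geq0$, we have $\gamma_g\leq1$. The parabola $y_2=y_1^2$ gives $\gamma_g\geq1$ in the third case and $\gamma_g\geq1/2$ in the second. In the second case equality holds, because either $y_1^2\leq2\|y\|$ or $g(y)\geq y_1^4/4$.\qed

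\medskip
Corollary \ref{cor:dom} with $C=\R^n$ shows that a polynomial can answer the full-domain question of \cite{hp}. Here is an explicit one.

\begin{ex}
Let $g(y)=(y_1^2-y_2^3)^2+y_2^2$ on $\R^2$. Then $\bar r=1$ and $\dom e_1f=\R^2$.
\end{ex}
\textbf{Details:} Either $|y_1^2-y_2^3|\geq y_1^2/2$ or $y_2^3>y_1^2/2$. In both cases, $g(y)$ is at least a positive multiple of $\|y\|^{4/3}$ for large $\|y\|$. So $g^*$ is finite everywhere. Since $g(t^3,t^2)=t^4$, condition \eqref{eq:liminf} holds.\qed

\medskip
No polynomial on $\R^2$ has the unit disk as its domain at the threshold, although the semialgebraic function $\|y\|-\frac12\|y\|^2$ does. The cylinder over the disk is developable, so it must occur in $\R^3$.

\begin{ex}
On $\R^3$, write $s=(y_1^2+y_2^2)^{1/2}$ and $G=y_3^2(1+s^2)$, and let $g=G+(G^2-s^2)^2$. Then $f$ is a polynomial with $\bar r=1$, and
$$\dom e_1f=\{x:x_1^2+x_2^2\leq1\}.$$
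\end{ex}
\textbf{Details:} If $G<s-1$, then $s^2-G^2\geq s\geq1$. Hence $g\geq s-1$ everywhere. If $|y_3|\geq1$, then $G\geq\max\{2s,y_3^2\}$. Together these give $g\geq s+\frac12y_3^2-\frac32$, so the cylinder lies in $\dom g^*$. Conversely, the choice $y_3^2=s/(1+s^2)$ keeps $y_3$ bounded and gives $g=s$. This excludes every other point.\qed

\medskip
The last example shows that the domain alone can force many different orders of divergence.

\begin{ex}
Let $n\geq2$, and let $C$ be the set of nonzero vectors in $\R^n$ whose first nonzero coordinate is negative. Then $C=\dom e_1f$ for some polynomial $f$ with threshold $1$. For every such $f$, the function $\alpha_f$ takes at least $n+1$ positive values.
\end{ex}
\textbf{Details:} The set $C$ is convex and semialgebraic, and its closure is a half-space, so Corollary \ref{cor:dom} applies. Put $z_{n+1}=0$ and $z_j=z_{j+1}+e_j$ for $j=n,\ldots,1$. Then $z_{j+1}\notin C$, while $z_{j+1}-te_j\in C$ for all $t>0$. Condition (A2) gives $0<\alpha_f(z_{n+1})<\alpha_f(z_n)<\cdots<\alpha_f(z_1)$.\qed

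\section{Conclusion}\label{sec:conclusion}

For polynomials and proper lsc piecewise polynomial functions in at least two variables, we have classified the domains and orders of divergence of the Moreau envelope at a positive threshold. The two classes give the same answer. It differs from the answer for lsc semialgebraic functions by a single curvature condition, which disappears when a variable is added.

The constructions make no attempt to control degrees, and several problems remain.
\begin{itemize}
\item[i)] What is the least degree of a polynomial on $\R^n$ that realizes a given polytope?
\item[ii)] How many extra variables does Theorem \ref{thm:quartic} require for a given set $C$?
\item[iii)] Which leading coefficients $\lim_{r\downarrow\bar r}(r-\bar r)^{\alpha_f(x)}e_rf(x)$ occur for polynomials when no variable is added?
\end{itemize}

\end{document}
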